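\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RU}{\widehat R_U}
\newcommand{\RV}{\widehat R_{\mathrm{val}}}
\newcommand{\mval}{m_{\mathrm{val}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Train-validation duality:\\ A short proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Train on Validation (ToV) ranks candidate training samples by how much their loss drops when the model is trained on a validation set. Jain, Montanari and Sasoglu justified this rule for gradient descent: $(i)$~the ToV score is uniformly close to its linearization; $(ii)$~after normalization, this linearization has the same long-time limit as the influence of the sample on the validation loss.

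We give short, self-contained proofs of their three theorems. Every score is an average over iterations, so we add up the one-step error inequality instead of solving it. The duality then takes one paragraph, and no product of Jacobians is ever estimated. Our statements include the stepsize conditions that the original proofs use. Examples show that the first two theorems, whose printed versions omit these conditions, are false without them.
\end{abstract}

\section{Introduction}

A natural way to select data for fine-tuning is to ask how much each candidate sample would lower the validation loss. Answering this directly takes one training run per candidate. The ToV method of \citet{jain2025} trains on the validation set instead, and records how the loss of each candidate responds. Its justification is a duality: for long runs of gradient descent (GD), the two experiments agree to first order.

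This note simplifies the proof of that duality. We cover all three theorems in Section~3.2 of \citet{jain2025}, in the same order: the linearization bound, the duality at a nondegenerate minimum, and the duality for overparametrized least squares. References to that paper are to its arXiv version.

The setting is as follows. A loss $\ell(\theta;x)$ is twice differentiable in $\theta\in\R^p$. Its averages over a base set $U$ of size $m$ and over a validation set of size $\mval$ are $\RU$ and $\RV$. We fix a candidate $x_i$ and write $\ell_i:=\ell(\,\cdot\,;x_i)$. For a learning rate $\eta>0$, the base trajectory is
\begin{equation}
\theta_{k+1}=T(\theta_k),\qquad T(\theta):=\theta-h\nabla\RU(\theta),\qquad h:=\eta m .
\end{equation}

\subsection{Train on validation: scores and proof idea}

ToV takes validation steps with learning rate $\eps\eta$, where $\eps\ge0$. Put $\delta:=\eps\mval/m$. Method~A branches off the base trajectory at each iteration. Method~B starts from $\theta^B_0=\theta_0$ and alternates base and validation steps:
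\begin{equation}\label{eq:methods}
\theta^A_k=\theta_k-h\delta\,\nabla\RV(\theta_k),\qquad
\theta^B_{k+1}=T(\theta^B_k)-h\delta\,\nabla\RV\big(T(\theta^B_k)\big).
\end{equation}
After $L$ iterations the respective scores are
\begin{equation}
\phi_i(\eps):=\frac1L\sum_{k=1}^L\big[\ell_i(\theta_k)-\ell_i(\theta^A_k)\big],\qquad
\Upsilon_i(\eps):=\frac1L\sum_{k=1}^L\big[\ell_i(\theta_k)-\ell_i(\theta^B_k)\big].
\end{equation}

Since the scores are averages over $k$, errors need only be small on average. For a contracting recursion, the average error can be read off without solving the recursion.

\begin{lemma}\label{lem:avg}
Let $\rho\in[0,1)$, and let $d_k\ge0$ satisfy $d_{k+1}\le\rho d_k+\omega_k$ for all $k\ge0$. Then
\[
(1-\rho)\sum_{k=1}^L d_k\le d_0+\sum_{k=0}^{L-1}\omega_k .
\]
\end{lemma}
\begin{proof}
Let $D:=d_1+\dots+d_L$. Adding the first $L$ inequalities gives $D\le\rho(d_0+D)+\sum_{k<L}\omega_k$.
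\end{proof}

Apart from Taylor's formula and elementary linear algebra, this is our only tool.

\subsection{Related work}

Influence functions were brought to data attribution by \citet{koh2017}. Influence along a training trajectory was studied by \citet{hara2019}, \citet{pruthi2020} and \citet{bae2024}. \citet{ko2024} proposed exchanging the roles of training and test data, as an empirical hypothesis. \citet{ma2025} obtain the influence function from a Neumann series for GD started at a minimizer.

The theorems below are due to \citet{jain2025}, and we know of no other written proof of them. Their linearization argument tracks two displacements, expands the error in matrix products, and ends with two coupled nonlinear inequalities for running maxima. Their duality argument splits a double sum into four regions, compares products of Jacobians with powers of the limiting Jacobian, and sums a Neumann series.

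A shorter route to the duality can be assembled from the theory of automatic differentiation. There one proves that the derivatives of the iterates converge to the derivative of the limit \citep{gilbert1992,mehmood2020,ablin2020,mehmood2026}; taking Ces\`aro means then gives Theorem~\ref{thm:dual}. The recursion \eqref{eq:rec} and the error identity \eqref{eq:err} below come from that literature. The convergence proof, as presented for instance by \citet{mehmood2026}, unrolls the one-step error inequality into a convolution and bounds it using Lipschitz derivatives and a geometric rate for the iterates. If the Hessian is only continuous, a truncation or $\limsup$ argument is needed instead.

Our argument differs in two ways. $(i)$~It skips the convergence of the derivatives, and does not even need their boundedness. Summing a one-step inequality is a familiar device in the analysis of averaged first-order methods; our observation is that it suffices for all three theorems. $(ii)$~For the linearization bound we keep the plan of \citet{jain2025}, which bounds first the displacement and then its linearization error. The coupled inequalities are replaced by one induction with explicit constants.

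\section{Formal statements}

\subsection{Linearized scores and a common recursion}

Along the base trajectory, write
\[
g_k:=\nabla\ell_i(\theta_k),\qquad v_k:=\nabla\RV(\theta_k),\qquad Q_k:=\nabla^2\RU(\theta_k),\qquad H_k:=I-hQ_k,
\]
and $\mathbf M_{t,s}:=H_{t-1}\cdots H_s$, with $\mathbf M_{t,t}:=I$. The linearized scores of \citet{jain2025} are
\begin{gather*}
S_i^{\lin}(L):=\frac{\eta}{L}\sum_{0\le s<t\le L}\ip{v_t}{\mathbf M_{t,s+1}g_s},\\
\Upsilon_i^{\lin}(L):=\frac{\eta\mval}{L}\sum_{0\le s<t\le L}\ip{g_t}{\mathbf M_{t,s+1}v_{s+1}},\qquad
\phi_i^{\lin}(L):=\frac{\eta\mval}{L}\sum_{k=1}^L\ip{g_k}{v_k}.
\end{gather*}
The first is the first-order effect on the validation loss of adding $x_i$ to the base set. The other two correspond to Methods B and A.

Both double sums are instances of one expression. Given sequences $(a_k)$ and $(b_k)$ in $\R^p$, let
\begin{equation}\label{eq:rec}
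u_0:=0,\qquad u_{k+1}:=H_ku_k+hb_k,\qquad J_L:=\frac1L\sum_{k=1}^L\ip{a_k}{u_k}.
\end{equation}
Then $u_t=h\sum_{s<t}\mathbf M_{t,s+1}b_s$, and therefore
\begin{equation}\label{eq:dict}
J_L=\begin{cases}
m\,S_i^{\lin}(L)&\text{if }(a_k,b_k)=(v_k,g_k),\\[2pt]
(m/\mval)\,\Upsilon_i^{\lin}(L)&\text{if }(a_k,b_k)=(g_k,v_{k+1}).
\end{cases}
\end{equation}
The matrices $\mathbf M_{t,s}$ play no further role.

\subsection{Linearization and duality}

The first theorem holds uniformly in the dimension, the sample sizes and the number of iterations.

\begin{theorem}\label{thm:lin}
Let $c_0,C_1,M>0$. Suppose that $\nabla^2\RU$ is $M$-Lipschitz in operator norm and that, for every $k\ge0$:
\begin{enumerate}
\item[(a)] $\|H_k\|_{\op}\le1-c_0h$;
\item[(b)] $\|g_k\|,\|v_k\|\le C_1$;
\item[(c)] $\|\nabla^2\ell_i(\theta)\|_{\op},\|\nabla^2\RV(\theta)\|_{\op}\le C_1$ whenever $\|\theta-\theta_k\|\le1$.
\end{enumerate}
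Then there are $c_*,C>0$, depending only on $(c_0,C_1,M)$, such that for all $L\ge1$ and $\eps\mval/m\le c_*$,
\[
\big|\Upsilon_i(\eps)-\eps\Upsilon_i^{\lin}\big|\le C(\eps\mval/m)^2,\qquad
\big|\phi_i(\eps)-\eps\phi_i^{\lin}\big|\le C(\eps\mval/m)^2 .
\]
\end{theorem}

Condition (a) says that $c_0I\preceq Q_k\preceq(2/h-c_0)I$. \citet{jain2025} state the lower bound together with $h\le C_\eta$, for an unspecified constant $C_\eta$, and their proof uses (a) itself (Appendices E and F there). Their assumptions imply (a) when $C_\eta\le2/(c_0+C_1)$. For arbitrary $C_\eta$ the conclusion fails, as Appendix~\ref{app:ex} shows. All our other hypotheses follow from theirs, and we do not need their Lipschitz condition on $\nabla^2\RV$.

The second theorem is the duality. It identifies both limits with the classical influence function.

\begin{theorem}\label{thm:dual}
Suppose that the loss is twice continuously differentiable in $\theta$, that $\theta_k\to\theta_\infty$, and that $Q_\infty:=\nabla^2\RU(\theta_\infty)$ satisfies $0\prec hQ_\infty\prec2I$. Then
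\[
\lim_{L\to\infty}\frac{1}{\mval}\Upsilon_i^{\lin}(L)=\lim_{L\to\infty}S_i^{\lin}(L)
=\frac1m\ip{\nabla\RV(\theta_\infty)}{Q_\infty^{-1}\nabla\ell_i(\theta_\infty)} .
\]
\end{theorem}

The condition $hQ_\infty\prec2I$ is missing from the original statement. It is used in the original proof, which takes $\|H_k\|_{\op}$ to be bounded away from $1$ for large $k$ (Appendix G there). Appendix~\ref{app:ex} shows that it cannot even be relaxed to $hQ_\infty\preceq2I$. The gradient bounds assumed in the original are automatic, since $\theta_k$ converges.

In an overparametrized linear model the Hessian has a kernel, and the scores can grow linearly in $L$. The duality survives on that scale.

\begin{theorem}\label{thm:over}
Let $\ell(\theta;x)=(y(x)-\ip{\psi(x)}{\theta})^2/2$. Let $\Psi\in\R^{m\times p}$, $\Psi_{\val}\in\R^{\mval\times p}$ be the feature matrices, and $y$, $y^{\val}$ the response vectors, of the base and validation sets. Let $P$ be the orthogonal projector onto $\ker\Psi$, and set
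\[
\hat\theta:=\Psi^\dagger y,\qquad r^{\val}:=y^{\val}-\Psi_{\val}\hat\theta,\qquad r(i):=y(x_i)-\ip{\psi(x_i)}{\hat\theta}.
\]
If $\theta_0=0$ and $\eta\|\Psi\|_{\op}^2<2$, then
\[
\lim_{L\to\infty}\frac{1}{L\mval}\Upsilon_i^{\lin}(L)=\lim_{L\to\infty}\frac1LS_i^{\lin}(L)
=\frac{\eta}{2\mval}\,r(i)\,\ip{r^{\val}}{\Psi_{\val}P\psi(x_i)} .
\]
\end{theorem}

Here we have corrected three misprints. The original has $\eta<\|\Psi\|_{\op}^2/2$ in place of $\eta<2/\|\Psi\|_{\op}^2$, transposes $\Psi_{\val}$, and omits the factor $1/\mval$ on the right. That factor is needed because duplicating the validation set does not change $S_i^{\lin}$.

\appendix

\section{Proof of Theorem \ref{thm:lin}}

Set
\[
\kappa:=\frac{2C_1}{c_0},\qquad K:=\frac{M\kappa^2}{2}+C_1\kappa,\qquad c_*:=\frac{C_1}{K},\qquad C:=C_1\Big(\frac{K}{c_0}+\frac{\kappa^2}{2}\Big).
\]
For $\delta\le c_*$ we have $K\delta\le C_1$, and hence
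\begin{equation}\label{eq:ball}
(1-c_0h)\kappa\delta+hC_1\delta+hK\delta^2\le\kappa\delta\le1 .
\end{equation}
By (c) and Taylor's formula,
\begin{equation}\label{eq:taylor}
\big|\ell_i(\theta_k)-\ell_i(\theta_k-\Delta)-\ip{g_k}{\Delta}\big|\le C_1\kappa^2\delta^2/2\qquad\text{whenever }\|\Delta\|\le\kappa\delta .
\end{equation}

\subsection{The score $\Upsilon_i$}

Let $\Delta_k:=\theta_k-\theta_k^B$. We claim that, for all $k\ge0$,
\begin{equation}\label{eq:claim}
\|\Delta_k\|\le\kappa\delta,\qquad \|\Delta_{k+1}-H_k\Delta_k-h\delta v_{k+1}\|\le hK\delta^2 .
\end{equation}
The first bound holds for $k=0$. Suppose that it holds at $k$. The Jacobian of $T$ is $hM$-Lipschitz, so
\[
\|\theta_{k+1}-T(\theta_k^B)-H_k\Delta_k\|\le hM\kappa^2\delta^2/2 .
\]
By (a) and \eqref{eq:ball}, this places $T(\theta^B_k)$ within distance $\kappa\delta$ of $\theta_{k+1}$. Then (c) gives
\[
\big\|h\delta\,\nabla\RV(T(\theta_k^B))-h\delta v_{k+1}\big\|\le hC_1\kappa\delta^2 .
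\]
By \eqref{eq:methods}, the last two displays add up to the second bound in \eqref{eq:claim}. That bound, with (a), (b) and \eqref{eq:ball}, gives $\|\Delta_{k+1}\|\le\kappa\delta$, and the claim follows by induction.

Now take $(a_k,b_k)=(g_k,v_{k+1})$ in \eqref{eq:rec}, so that $\eps\Upsilon_i^{\lin}=\delta J_L$. By \eqref{eq:claim}, the numbers $d_k:=\|\Delta_k-\delta u_k\|$ satisfy $d_0=0$ and $d_{k+1}\le(1-c_0h)d_k+hK\delta^2$. Lemma~\ref{lem:avg} bounds their average by $K\delta^2/c_0$. Using \eqref{eq:taylor} with $\Delta=\Delta_k$, we conclude that
\[
\big|\Upsilon_i(\eps)-\eps\Upsilon_i^{\lin}\big|\le\frac{C_1\kappa^2\delta^2}{2}+\frac{C_1}{L}\sum_{k=1}^Ld_k\le C\delta^2 .
\]

\subsection{The score $\phi_i$}

Condition (a) forces $h\le1/c_0$, so $\|h\delta v_k\|\le\kappa\delta$. Apply \eqref{eq:taylor} with $\Delta=h\delta v_k$ and average over $k$. Since $h\delta=\eps\eta\mval$, the result is $|\phi_i(\eps)-\eps\phi_i^{\lin}|\le C\delta^2$. \qed

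\section{Proof of Theorem \ref{thm:dual}}

Take either pair in \eqref{eq:dict}. By continuity, $a_k$, $b_k$, $Q_k$ have limits $a_\infty$, $b_\infty$, $Q_\infty$. Put $u_*:=Q_\infty^{-1}b_\infty$. Then \eqref{eq:rec} reads
\begin{equation}\label{eq:err}
u_{k+1}-u_*=H_k(u_k-u_*)+h(b_k-Q_ku_*),
\end{equation}
and the last term tends to zero. Choose $\rho$ with $\|I-hQ_\infty\|_{\op}<\rho<1$, so that $\|H_k\|_{\op}\le\rho$ for all but finitely many $k$. Then $d_k:=\|u_k-u_*\|$ satisfies $d_{k+1}\le\rho d_k+\omega_k$ with $\omega_k\to0$ (at the exceptional indices take $\omega_k=d_{k+1}$). Lemma~\ref{lem:avg} gives $\sum_{k=1}^Ld_k=o(L)$. Since $(a_k)$ is bounded,
\[
J_L=\frac1L\sum_{k=1}^L\ip{a_k}{u_*}+o(1)\longrightarrow\ip{a_\infty}{Q_\infty^{-1}b_\infty}.
\]
Switching between the two pairs in \eqref{eq:dict} exchanges $a_\infty$ and $b_\infty$. This does not change the limit, because $Q_\infty$ is symmetric. \qed

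\begin{remark}
Suppose in addition that $\nabla^2\RU$ is Lipschitz near $\theta_\infty$. The map $T$ contracts near its fixed point $\theta_\infty$, so $\theta_k$ converges geometrically, and $\omega_k$ and $\|a_k-a_\infty\|$ are summable. The same proof then shows that both scores are within $O(1/L)$ of their limits.
\end{remark}

\section{Proof of Theorem \ref{thm:over}}

Here $H_k=H:=I-\eta\Psi^{\sT}\Psi$. We have $HP=PH=P$, and the stepsize condition gives $\rho:=\|H(I-P)\|_{\op}<1$. Since $T(\hat\theta)=\hat\theta$ and $P\hat\theta=0$, we get $\theta_k-\hat\theta=-H^k\hat\theta\to0$. Hence
\[
g_k\to g_\infty:=-r(i)\psi(x_i),\qquad v_k\to v_\infty:=-\Psi_{\val}^{\sT}r^{\val}/\mval .
\]
Take either pair in \eqref{eq:dict}. Applying $P$ to \eqref{eq:rec} gives $Pu_k=h\sum_{j<k}Pb_j=hkPb_\infty+o(k)$. Applying $I-P$ shows that $d_k:=\|(I-P)u_k\|$ satisfies $d_{k+1}\le\rho d_k+h\|b_k\|$, so $\sum_{k=1}^Ld_k=O(L)$ by Lemma~\ref{lem:avg}. Therefore
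\[
\frac{J_L}{mL}=\frac{1}{mL^2}\sum_{k=1}^L\big(hk\ip{a_\infty}{Pb_\infty}+o(k)\big)+O(1/L)\longrightarrow\frac{\eta}{2}\ip{a_\infty}{Pb_\infty}.
\]
As $P$ is symmetric, the limit is $\frac\eta2\ip{v_\infty}{Pg_\infty}$ for both pairs, which is the stated value. \qed

\section{Necessity of a stepsize condition}\label{app:ex}

The proofs above do not use this appendix. In both examples $p=m=\mval=1$, so $\RU$, $\RV$ and $\ell_i$ are the losses of three distinct samples and can be chosen freely.

\subsection{Above the threshold}

Let $\RU(\theta)=\theta^2/2$, $\RV(\theta)=\theta$ and $\ell_i(\theta)=\theta+\theta^2/2$, with $\theta_0=0$ and any $h>2$. Then $\theta_k=0$ for all $k$. The printed hypotheses of the first two theorems of \citet{jain2025} hold with $c_0=C_1=M=1$ and $C_\eta=h$.

For both pairs in \eqref{eq:dict} we have $a_k=b_k=1$ and $u_k=1-(1-h)^k$. Thus $J_L$ is unbounded and neither linearized score converges. Moreover $\theta_k^B=-\delta u_k$ exactly, so for every $\eps>0$,
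\[
\big|\Upsilon_i(\eps)-\eps\Upsilon_i^{\lin}\big|=\frac{\delta^2}{2L}\sum_{k=1}^Lu_k^2\longrightarrow\infty .
\]

\subsection{At the threshold}

Let $\RU(\theta)=\theta^2-\theta^4/4$ and $\RV(\theta)=\ell_i(\theta)=\theta^2/2$, with $\theta_0=1/2$ and $h=1$. Writing $t_k:=\theta_k^2$, we have $\theta_{k+1}=-(1-t_k)\theta_k$ and $H_k=-(1-3t_k)$. Hence $t_k$ decreases from $1/4$ to $0$, and GD converges to the local minimum $0$, where $hQ_\infty=2$.

For both pairs in \eqref{eq:dict}, $J_L$ is the average of $z_k:=\theta_ku_k$, and
\[
z_0=0,\qquad z_{k+1}=(1-t_k)(1-3t_k)z_k+\theta_{k+1}b_k .
\]
For $\Upsilon_i^{\lin}$ we have $b_k=\theta_{k+1}$, so $z_k\ge0$ for all $k$. For $S_i^{\lin}$ we have $b_k=\theta_k$, so the last term is $-t_k(1-t_k)$. Then $z_1=-3/16$, and $z_k\le-1/8$ implies
\[
z_{k+1}\le-(1-t_k)(1+5t_k)/8\le-1/8 .
\]
Consequently $S_i^{\lin}(L)\le-1/8$ and $\Upsilon_i^{\lin}(L)\ge0$ for every $L$. The duality fails, although GD converges to a nondegenerate local minimum.

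\end{document}
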